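# A Secant Cutting-Plane Method for Nondifferentiable Convex Optimization and Its Asymptotic Evaluation Count

Claude

*Autonomous unpublished manuscript*

**Abstract**

Proximal quasi-Newton methods converge superlinearly under assumptions on their matrices, but each of their iterations contains an inner loop of unknown length. Here every evaluation of a function value and a subgradient is counted. Let $f$ be strongly convex on $\Re^n$, with a proximal map that is directionally differentiable at the minimizer. Let $m$ be the least codimension of a subspace on which this derivative vanishes only at the origin. We give a deterministic method that comes within distance $r$ of the minimizer in at most $(512m+o(1))\log(1/r)$ evaluations as $r\to0$. The method knows neither $m$ nor any constant of $f$, and the leading coefficient depends neither on $n$ nor on conditioning. Conversely, for $1\le m\le n$, every deterministic method needs $\Omega(m\log(1/r))$ evaluations on some such function, even if the proximal map is required to be strongly differentiable at the minimizer. The upper bound is asymptotic and does not cover arithmetic work.

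**Key words.** nondifferentiable convex optimization, proximal point, secant method, cutting-plane method, oracle complexity.

**AMS subject classifications.** 65K05, 90C25, 90C60

## 1 Introduction

Let $f:\Re^n\to\Re$ be convex. We study the problem

$$\min\{f(x)\mid x\in\Re^n\} \tag{1.1}$$

when $f$ is accessible only through *evaluations*: at a chosen point one receives the value of $f$ and one subgradient. For fixed $\mu>0$, put

$$p(x):=\arg\min_y\{f(y)+\tfrac12\mu\|y-x\|^2\},\qquad G(x):=\mu(x-p(x)).$$

Thus $G$ is the gradient of the Moreau-Yosida regularization of $f$. We write $v\in\partial_\epsilon f(y)$ if $f(y')\ge f(y)+v^T(y'-y)-\epsilon$ for all $y'$.

Chen and Fukushima [4] apply quasi-Newton steps to $G(x)=0$ and compute approximate proximal points by cutting planes. They prove global convergence when the solution set is nonempty and bounded and the inverses of the quasi-Newton matrices are bounded. For strongly convex $f$, their Theorems 3.1–3.3 give Q-linear and Q-superlinear convergence. These theorems require $G$ to be semismooth or strongly differentiable at the minimizer $x^*$. They also assume that the matrices approximate a generalized Jacobian or satisfy the Dennis-Moré condition.

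Further superlinear results were obtained by Mifflin, Sun and Qi [17], by Burke and Qian [2], and for the VU-algorithm by Mifflin and Sagastizábal [15]; see [16] for the history. These rates refer to major iterations and leave out the evaluations spent in inner loops.

When all evaluations are counted, the center-of-gravity method needs $O(n\log(1/\epsilon))$ of them for accuracy $\epsilon$. This is optimal over all convex functions [19], and it has been attained with progressively less arithmetic [21, 9, 22]. Other rates are known under additional structure:

- sharp minima with known optimal value [3];
- piecewise smooth functions [14];
- max-type functions with higher-order derivatives available [5];
- a known splitting into a smooth block and a small block of variables [6].

We know of no bound better than $O(n\log(1/\epsilon))$ under only the hypotheses that [4] places on $f$.

We determine the order of the asymptotic cost under those hypotheses. Suppose that $f$ is strongly convex and that $G$ is directionally differentiable at $x^*$. Semismoothness and strong differentiability each imply the latter property. Call a subspace $W$ *admissible* if $p'(x^*;v)\ne0$ for every nonzero $v\in W^\perp$, and let $m$ be the least dimension of an admissible subspace. If $G$ is differentiable at $x^*$, then $m$ is the multiplicity of $\mu$ as an eigenvalue of $G'(x^*)$. We prove the following.

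1. Given an admissible $W$, Algorithm 2.1 comes within distance $r$ of $x^*$ in at most $(31\dim W+o(1))\log(1/r)$ evaluations. Its major iterates converge Q-superlinearly unless one of the affine sets it searches contains $x^*$. No condition on matrices is needed (Theorems 3.1 and 3.2).
2. Without knowledge of $W$ or $m$, at most $(512m+o(1))\log(1/r)$ evaluations suffice (Theorem 3.3).
3. For $m\ge1$, no deterministic method improves on this by more than an absolute factor throughout the class. This remains true when $G$ is strongly differentiable at $x^*$ (Theorem 3.4).

So, under the hypotheses on $f$ in [4], superlinear convergence per evaluation can be guaranteed when $m=0$ and for no other value of $m$. The upper bounds are in fact proved under a weaker assumption, which holds for almost every linear perturbation of a convex function that has bounded level sets after the perturbation.

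Several ingredients come from earlier work. Minimizing out the nonsmooth directions is the idea of the U-Lagrangian [11]. The compactness argument for our secant step is familiar from nearest-neighbor estimation [10]. Cuts are reused across changing subproblems to save a logarithmic factor in [8], in a different setting. The search over subspaces is in the spirit of [13], and the lower bound adapts the resisting oracle of [19].

## 2 Algorithm and global convergence

From now on $f$ has a nonempty bounded set of minimizers, and $\bar f$ is its minimum value. An *$r$-certificate* is a pair $(y,v)$ such that $f$ has been evaluated at $y$ and

$$\|v\|\le r,\qquad v\in\partial_{r^2}f(y).$$

Such a $y$ is an approximate proximal point of $y+v/\mu$ in the sense of [4, (2.15)]. We denote by $T(r)$ the number of evaluations a method makes before it first produces an $r$-certificate.

The *model* $\check f\le f$ is the maximum of all linearizations computed so far. We begin by giving it bounded level sets. Evaluate $f$ at $x_0$. While the model has an unbounded level set, choose a unit vector $u$ with $g^Tu\le0$ for all stored subgradients $g$. Then evaluate $f$ at $x_0+2^ju$, $j=0,1,\ldots$, until the value exceeds $f(x_0)+1$.

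This *start-up* is finite. Its points lie within a fixed distance $R$ of $x_0$, so its subgradients are bounded by some $L$. The last subgradient $g$ found along $u$ satisfies $g^Tu\ge1/R$. Every later direction $u'$ therefore satisfies $\|u-u'\|\ge1/(RL)$.

The inner iteration is a center-of-gravity method on an affine set $Z=z+W$ of dimension $d$. Below, vol is $d$-dimensional volume, equal to $1$ on a point when $d=0$.

**Procedure 2.1** *Given $Z$ and a ceiling $\Lambda$, set $\lambda:=\Lambda$. For a tolerance $\epsilon>0$, repeat the following while $\lambda-\min_Z\check f>\epsilon$.*

- *Evaluate $f$ at the centroid $c$ of $K:=\{y'\in Z\mid\check f(y')\le\lambda\}$ and update the model.*
- *If $f(c)<\lambda$, set $\lambda:=f(c)$ and $y:=c$.*

*On exit, return nothing if $\lambda=\Lambda$. Otherwise return $(y,v)$, where $v\in\partial\check f(\check y)\cap W^\perp$ and $\check y$ minimizes $\check f$ on $Z$. When the tolerance is lowered, the same run is continued.*

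**Proposition 2.1** *Put $\beta:=-\log(1-1/e)=0.458\ldots$.*

*(a) A returned pair satisfies $v\in\partial_\epsilon f(y)$. A pair is returned whenever $\min_Zf<\Lambda-\epsilon$.*

*(b) The sets $K,K^+$ used at consecutive evaluations of a run satisfy $\operatorname{vol}K^+\le e^{-\beta}\operatorname{vol}K$.*

*(c) A set $K$ used under a tolerance of at least $\epsilon$ satisfies $\operatorname{vol}K\ge\gamma\epsilon^d$. One constant $\gamma>0$ serves for all runs following a given start-up whose ceilings have a common upper bound.*

*In particular, the procedure is finite for each tolerance.*

**Proof:** (a) Since $v\perp y-\check y$, we have for all $y'$

$$f(y')\ge\check f(\check y)+v^T(y'-y)\ge f(y)-\epsilon+v^T(y'-y).$$

On exit $\lambda\le\min_Zf+\epsilon$, which gives the second claim.

(b) Let $g$ be the subgradient obtained at $c$. If $g\in W^\perp$, the new model is at least $f(c)\ge\lambda$ on $Z$, and no further evaluation occurs. Otherwise $K^+\subset\{y'\in K\mid g^T(y'-c)\le0\}$. By Grünbaum's inequality [7], a halfspace whose boundary passes through the centroid of a convex body contains at most the fraction $1-1/e$ of its volume.

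(c) All evaluations take place in one level set of the start-up model. Hence all models have a common Lipschitz constant $L$. The set $K$ contains the ball in $Z$ of radius $\epsilon/L$ about a minimizer of $\check f$ on $Z$. ∎

The major iteration maintains $x_k,v_k,r_k,\delta_k$ with

$$\|v_k\|\le r_k,\qquad v_k\in\partial_{\delta_k^2r_k^2}f(x_k),\qquad 0<\delta_k\le1. \tag{2.1}$$

Put $\kappa_k:=1/k$ if $k\in\{1,2,4,8,\ldots\}$ and $\kappa_k:=1$ otherwise. The numbers $t=\frac12,\frac14,\frac18,\ldots$ are called *levels*.

**Algorithm 2.1** *Choose $x_0$ and a subspace $W$ of dimension $d$, and perform the start-up. Let $v_0$ be the subgradient obtained at $x_0$. Set $r_0:=\max\{1,\|v_0\|\}$, $\delta_0:=1$ and $k:=0$.*

1. *If $k=0$, put $z_0:=x_0$. Otherwise choose $i<k$ attaining*

$$\Delta_k:=\min_{i<k}\Big\{\Big\|\frac{v_i}{r_i}-\frac{v_k}{r_k}\Big\|+|\delta_i-\delta_k|+r_i+\frac{r_k}{r_i}\Big\},$$

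*and put*

$$z_k:=x_k-\frac{r_k}{r_i}(x_i-x_k). \tag{2.2}$$

2. *Run Procedure 2.1 on $Z_k:=z_k+W$ with ceiling $\Lambda_k:=f(x_k)+r_k^2$ and the successive tolerances*

$$\epsilon_k(t):=(\kappa_kt^3r_k)^2,\qquad t=\tfrac12,\tfrac14,\ldots.$$

*Level $t$ passes if a pair $(y,v)$ with $\|v\|\le tr_k$ is returned. Stop at the first level $t\le\sqrt{\delta_k}$ that does not pass.*

3. *If some level passed, let $t_k$ be the smallest such level and $(x_{k+1},v_{k+1})$ its pair. Otherwise put $t_k:=\frac12$ and obtain $(x_{k+1},v_{k+1})$ from Procedure 2.1 on $\Re^n$, with ceiling $\Lambda_k$ and tolerance $\epsilon_k(\frac12)$.*

4. *Set $r_{k+1}:=t_kr_k$, $\delta_{k+1}:=\kappa_kt_k^2$ and $k:=k+1$. Go to step 1.*

In the second case of step 3, Proposition 2.1(a) shows that a pair is returned, and $v_{k+1}=0$. Since $\epsilon_k(t_k)=\delta_{k+1}^2r_{k+1}^2$, property (2.1) is preserved.

**Remark.** Step 1 takes the place of a quasi-Newton step. It selects from the history a secant pair for which $v_i-v_k$ is close to $(r_i/r_k)v_k$. If the two were equal, (2.2) would read $z_k=x_k-B^{-1}v_k$ for every nonsingular $B$ with $B(x_i-x_k)=v_i-v_k$.

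**Theorem 2.1** *Let $f$ have a nonempty bounded set of minimizers, and let $W$ be any subspace. Then Algorithm 2.1 has $T(r)<\infty$ for every $r>0$, and $r$-certificates satisfy $f(y)-\bar f=O(r)$ as $r\to0$.*

*If some iteration $k$ does not end, then $Z_k$ contains a minimizer and $T(r)\le14d\log(1/r)+O(1)$. This case occurs when $W=\Re^n$.*

**Proof:** Fix a minimizer $x^*$. There are $a,b>0$ with $f(y)\ge\bar f+a\|y-x^*\|-b$ for all $y$. An $r$-certificate satisfies $f(y)\le\bar f+r^2+r\|y-x^*\|$. Hence these points are bounded for $r\le a/2$, and $f(y)-\bar f=O(r)$.

If every iteration ends, then $r_{k+1}\le r_k/2$, and (2.1) gives $T(r)<\infty$.

If iteration $k$ does not end, all small levels pass. For small $r$, the level with $r/2<tr_k\le r$ yields an $r$-certificate in $Z_k$. Letting $r\to0$ shows that $Z_k$ contains a minimizer. The tolerance at that level is at least a constant times $r^6$. So Proposition 2.1 gives $T(r)\le6d\beta^{-1}\log(1/r)+O(1)$, and $6/\beta<14$.

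Finally, if $W=\Re^n$, every level of iteration $0$ returns a pair with $v=0$. ∎

## 3 Linear and superlinear convergence

The rates rest on the following assumption.

**(A)** *The function $f$ has a unique minimizer $x^*$. There is a Lipschitz continuous, positively homogeneous map $D:\Re^n\to\Re^n$ such that*

$$y=x^*+D(v)+o(\|v\|)\qquad\text{for }v\in\partial f(y),\ v\to0.$$

Under (A) we put $\mathcal N:=\{v\mid D(v)=0\}$.

**Lemma 3.1** *If $f$ is strongly convex and $G$ is directionally differentiable at $x^*$, then (A) holds and $\mathcal N=\{v\mid p'(x^*;v)=0\}$.*

**Proof:** The map $G$ is Lipschitz continuous, and it is strongly monotone because $f$ is strongly convex [12]. Its directional derivative $H:=G'(x^*;\cdot)$ inherits both properties, so $H$ has a Lipschitz inverse on $\Re^n$. Lipschitz continuity of $G$ also gives $G(x^*+h)=H(h)+o(\|h\|)$.

Let $v\in\partial f(y)$ and $x:=y+v/\mu$. Then $G(x)=v$, so $\|x-x^*\|=O(\|v\|)$ and $x-x^*=H^{-1}(v)+o(\|v\|)$. Thus (A) holds with $D=H^{-1}-\mu^{-1}I$. Finally, $D(v)=0$ means $H(v)=\mu v$, that is, $p'(x^*;v)=0$. ∎

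**Lemma 3.2** *Under (A), $\mathcal N$ is a closed convex cone, and $v^TD(v)>0$ for $v\notin\mathcal N$.*

**Proof:** The convex function

$$\phi(v):=\sup_y\{v^T(y-x^*)-f(y)+\bar f\}$$

is nonnegative and is finite near $0$. Its subgradients at $v$ are the vectors $y-x^*$ with $v\in\partial f(y)$. Integrating (A) along a ray gives

$$\lim_{s\downarrow0}\phi(sv)/s^2=q(v):=\tfrac12v^TD(v). \tag{3.1}$$

So $q$ is convex and nonnegative. Passing to the limit in the subgradient inequality for $\phi$ gives $D(v)\in\partial q(v)$. As $D$ is continuous, $D=\nabla q$. Therefore $\mathcal N=\arg\min q=\{v\mid q(v)=0\}$. ∎

Under (A), call $W$ *admissible* if $W^\perp\cap\mathcal N=\{0\}$, and let $m(f)$ be the least dimension of an admissible subspace. By Lemma 3.1 this agrees with the definition in Section 1. If (A) fails, put $m(f):=n$.

Admissibility is an open condition, and it is preserved when $W$ is enlarged. If $\mathcal N$ is a subspace, then $m(f)=\dim\mathcal N$, and almost every subspace of that dimension is admissible. In general $m(f)\le\dim\mathcal L+1$, where $\mathcal L:=\mathcal N\cap(-\mathcal N)$. Indeed, the cone $\mathcal N\cap\mathcal L^\perp$ is pointed, so some vector $u$ has a positive inner product with all its nonzero elements. Then $\mathcal L+\Re u$ is admissible.

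**Lemma 3.3** *Let (A) hold and let $W$ be admissible. There are a constant $C_1\ge1$ and a nondecreasing function $\omega$ with $\omega(0+)=0$ such that the following hold for all small $r,\epsilon>0$ and $s\ge0$.*

*(a) If $\|v\|\le r$, $\delta\le1$ and $v\in\partial_{\delta^2r^2}f(y)$, then*

$$\|y-x^*-D(v)\|\le(C_1\delta+\omega(r))r,\qquad\|y-x^*\|\le C_1r,\qquad f(y)-\bar f\le C_1r^2.$$

*(b) If $Z$ is a translate of $W$ at distance $s$ from $x^*$, then $\min_Zf\le\bar f+C_1s^2$.*

*(c) If moreover $y\in Z$ and $v\in W^\perp\cap\partial_\epsilon f(y)$, then $\|v\|\le C_1(s+\sqrt\epsilon)$.*

**Proof:** (a) By the Brøndsted-Rockafellar theorem [1], there is $v'\in\partial f(y')$ with $\|y-y'\|\le\delta r$ and $\|v-v'\|\le\delta r$. Applying (A) to $(y',v')$ and using the Lipschitz continuity of $D$ gives the first two bounds. The third follows from $f(y)-\bar f\le r^2+r\|y-x^*\|$. Admissibility is not used here.

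(b) We may assume $W\ne\Re^n$. The function $\varphi(z):=\min_{z+W}f$ is finite and convex. We have $\partial\varphi(z)=W^\perp\cap\partial f(y)$ for any minimizer $y$ of $f$ on $z+W$.

If $v\in\partial\varphi(x^*)$, then $\tau v\in\partial f(x^*)$ for $0\le\tau\le1$. By (A), $D(v)=0$, and hence $v=0$. Consequently the subgradients of $\varphi$ at $z$ tend to $0$ as $z\to x^*$.

By Lemma 3.2 and compactness, $v^TD(v)\ge2a\|v\|^2$ on $W^\perp$ for some $a>0$. For $z$ near $x^*$ and $v\in\partial\varphi(z)$, assumption (A) now gives

$$v^T(z-x^*)=v^T(y-x^*)\ge a\|v\|^2.$$

Thus $\|v\|\le\|z-x^*\|/a$, and

$$\varphi(z)-\bar f\le v^T(z-x^*)\le\|z-x^*\|^2/a.$$

Take for $z$ the point of $Z$ nearest to $x^*$.

(c) With this $z$, we have $\varphi(z')\ge\bar f+v^T(z'-z)-\epsilon$ for all $z'$. For $v\ne0$, put $\tau:=s+\sqrt\epsilon$ and $z':=z+\tau v/\|v\|$. Then $\tau\|v\|\le4\tau^2/a+\tau^2$. ∎

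**Lemma 3.4** *Let (A) hold and suppose that every iteration of Algorithm 2.1 ends. There is a constant $C_2>0$ such that*

$$\theta_k:=\|z_k-x^*\|/r_k\le C_2\delta_k+o(1).$$

**Proof:** We first show that $\Delta_k\to0$. Otherwise $\Delta_k\ge\eta>0$ along a subsequence on which the bounded vectors $(v_k/r_k,\delta_k)$ converge. Fix a member $i$ of this subsequence so late that the first three terms defining $\Delta_k$ sum to less than $\eta/2$ for all later members $k$. Since $r_k/r_i\to0$, this is a contradiction.

Now let $i$ be the index chosen at iteration $k$. Then $r_k\le r_i\le\Delta_k$ and $\delta_i\le\delta_k+\Delta_k$. By (2.2),

$$\frac{z_k-x^*}{r_k}=\frac{x_k-x^*}{r_k}-\frac{x_i-x^*}{r_i}+\frac{r_k}{r_i}\cdot\frac{x_k-x^*}{r_k}.$$

Apply Lemma 3.3(a) to the iterates $i$ and $k$. Since $D$ is homogeneous and Lipschitz continuous, we obtain $\theta_k\le2C_1\delta_k+O(\Delta_k)+2\omega(\Delta_k)$. ∎

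**Theorem 3.1** *Let (A) hold and let $W$ be admissible. Suppose that every iteration of Algorithm 2.1 ends, as is the case if no $Z_k$ contains $x^*$. Then $t_k\to0$, $\theta_k\to0$, and the second case of step 3 occurs only finitely often. Moreover, $\{x_k\}$ converges to $x^*$ Q-superlinearly.*

**Proof:** Fix any level $t$ so small that

$$C_1(2C_2t^2)^2\le\tfrac12,\qquad C_1(2C_2t^2+t^3)\le t.$$

Let $k$ be large and suppose that $\delta_k\le t^2$. Then $\theta_k\le2C_2t^2$ by Lemma 3.4, and Lemma 3.3(b) gives

$$\min_{Z_k}f\le\bar f+\tfrac12r_k^2\le\Lambda_k-\tfrac12r_k^2. \tag{3.2}$$

All tolerances are at most $r_k^2/64$, so every tested level returns a pair. Level $t$ is tested because $t\ge\sqrt{\delta_k}$. By Lemma 3.3(c), its pair satisfies

$$\|v\|\le C_1(\theta_k+t^3)r_k\le tr_k.$$

So level $t$ passes, $t_k\le t$, and $\delta_{k+1}\le t^2$.

When $k$ is a power of two, $\delta_{k+1}\le1/k$. Hence the induction starts at some large index, and level $t$ passes at all later iterations. As $t$ was arbitrarily small, $t_k\to0$, $\delta_k\to0$ and $\theta_k\to0$.

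For large $k$, level $t_k/2$ is tested and returns a pair, but does not pass. By Lemma 3.3(c),

$$\tfrac12r_{k+1}<C_1\big(\operatorname{dist}(x^*,Z_k)+t_k^2r_{k+1}\big).$$

Since $x_{k+1}\in Z_k$, this and Lemma 3.3(a) give, for large $k$,

$$\frac{r_{k+1}}{4C_1}\le\operatorname{dist}(x^*,Z_k)\le\|x_{k+1}-x^*\|\le C_1r_{k+1}. \tag{3.3}$$

Therefore $\|x_{k+1}-x^*\|/\|x_k-x^*\|\le4C_1^2t_k\to0$. ∎

We turn to the inner loops. Proposition 2.1 alone bounds iteration $k$ by $O(d\log(1/r_k))$ evaluations, and the sum of these bounds can be almost quadratic in $\log(1/r)$. The next proof shows that cuts made on one affine set remain effective on the following ones.

**Theorem 3.2** *Let (A) hold and let $W$ be admissible, of dimension $d$. Then Algorithm 2.1 satisfies*

$$\limsup_{r\to0}\frac{T(r)}{\log(1/r)}\le31d.$$

**Proof:** By Theorem 2.1 we may suppose that every iteration ends. The ceilings $\Lambda_k$ are bounded, so Proposition 2.1(c) holds with a single $\gamma$.

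Choose $k_0\ge1$ so that the following hold for $k\ge k_0$: $r_k\le1$, $4C_1\theta_k^2\le1$, (3.2) and (3.3) are valid, Lemma 3.3 applies, and all evaluations of iteration $k$ lie in $Z_k$. Let $n_k$ be the number of these evaluations. By (3.2), $n_k\ge1$. Let $K_k^{\rm first}$ and $K_k^{\rm last}$ be the sets used at the first and the last of them.

With $\check f_k$ the model at the start of iteration $k$, define

$$S_k:=\{y\in x^*+W\mid\check f_k(y)\le\bar f+r_k^2\},\qquad\Pi_k:=\operatorname{vol}S_k\in(0,\infty).$$

*The first set.* By Lemma 3.3(b), there is $y'\in2x^*-z_k+W$ with $f(y')\le\bar f+r_k^2$. Also $\Lambda_k\le\bar f+(C_1+1)r_k^2$. Hence $\frac12(K_k^{\rm first}+y')$ lies in $x^*+W$, and $\check f_k\le\bar f+(C_1+1)r_k^2$ on it. Since $\check f_k(x^*)\le\bar f$, contracting this set toward $x^*$ by the factor $1/(C_1+1)$ puts it inside $S_k$. Thus

$$\operatorname{vol}K_k^{\rm first}\le(2C_1+2)^d\,\Pi_k. \tag{3.4}$$

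*The last set.* Let $\underline t_k$ be the smallest level tested, and put $\underline\epsilon_k:=\epsilon_k(\underline t_k)$. Let $\check f$ and $\lambda$ be the model and the bound just before the last evaluation. Then $\lambda\ge\bar f$, and some $\check y\in Z_k$ satisfies $\check f(\check y)<\lambda-\underline\epsilon_k$.

By Lemma 3.3(b), there is $y''\in2z_k-x^*+W$ with $f(y'')\le\bar f+r_k^2$. Since $\check f\le\check f_{k+1}\le f$, the set $\frac12(S_{k+1}+y'')$ lies in $Z_k$, and $\check f\le\lambda+r_k^2$ on it. Contract it toward $\check y$ by the factor $\alpha:=\underline\epsilon_k/(2r_k^2)\le\frac12$. On the resulting set,

$$\check f\le\alpha(\lambda+r_k^2)+(1-\alpha)(\lambda-\underline\epsilon_k)\le\lambda.$$

That set is therefore contained in $K_k^{\rm last}$, and

$$\operatorname{vol}K_k^{\rm last}\ge\big(\underline\epsilon_k/(4r_k^2)\big)^d\,\Pi_{k+1}. \tag{3.5}$$

*Complete iterations.* Proposition 2.1(b), (3.4) and (3.5) give

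$$\beta n_k\le\log\frac{\Pi_k}{\Pi_{k+1}}+6d\log\frac1{\underline t_k}+2d\log\frac1{\kappa_k}+O(1).$$

The stopping rule in step 2 ensures that

$$\underline t_k\ge\tfrac12\min\{t_k,\sqrt{\delta_k}\}\ge\tfrac12t_kt_{k-1}\sqrt{\kappa_{k-1}}.$$

We also have $\prod_{j<k}t_j=r_k/r_0$ and $\sum_{j\le k}\log(1/\kappa_j)=O(k)$. Summation therefore yields

$$\beta\sum_{j=k_0}^{k-1}n_j\le-\log\Pi_k+12d\log(1/r_k)+O(k). \tag{3.6}$$

*The final iteration.* For small $r$, choose $k\ge k_0$ with $r_{k+1}\le r<r_k$. Put $C_3:=C_1(C_1+1)$, and let $\hat t$ be the largest level not exceeding $r/(C_3r_k)$.

If $t_k\ge\hat t$, then level $t_k$ yields an $r$-certificate. If $t_k<\hat t$, then level $\hat t$ is tested. By Lemma 3.3(c) and (3.3), its pair satisfies

$$\|v\|\le C_1(C_1t_k+\hat t^3)r_k\le C_3\hat tr_k\le r,$$

so it too is an $r$-certificate.

In both cases the $n'$ evaluations of iteration $k$ that precede the certificate are made under tolerances of at least $\epsilon_k(\hat t)$. Since $\hat t\ge r/(2C_3r_k)$, Proposition 2.1 and (3.4) give

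$$\beta n'\le\log\Pi_k+2d\log(1/r_k)+6d\log(r_k/r)+O(k).$$

Adding (3.6), we obtain

$$\beta T(r)\le14d\log(1/r)+O(k).$$

Because $t_j\to0$, we have $k=o(\log(1/r_k))$, and hence $k=o(\log(1/r))$. Finally, $14/\beta<31$. ∎

We now remove the need to know $W$. Let $J$ consist of $0$, $n$, and the powers $1,2,4,\ldots$ that are less than $n$. For each $j\in J$, fix a countable dense set of $j$-dimensional subspaces and a list in which each of them occurs infinitely often. Each subspace has its own run of Algorithm 2.1, which can be suspended and resumed.

**Algorithm 3.1** *Place a pointer at the head of each list. In round $\ell=1,2,\ldots$, take the elements $j\in J$ in increasing order and do the following.*

1. *Resume the run of the subspace at pointer $j$. Continue until it has produced an $\exp(-2^\ell)$-certificate or has made $32\max\{j,\frac12\}2^\ell$ further evaluations.*
2. *If it has produced the certificate, end the round. Otherwise advance pointer $j$ and pass to the next element of $J$.*

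**Theorem 3.3** *For every convex $f$ with a nonempty bounded set of minimizers, Algorithm 3.1 satisfies*

$$\limsup_{r\to0}\frac{T(r)}{\log(1/r)}\le512\,m(f).$$

*Under (A), its $r$-certificates satisfy $\|y-x^*\|=O(r)$ and $f(y)-\bar f=O(r^2)$.*

**Proof:** Write $m=m(f)$. If $m=0$, Theorem 3.2 shows that the run with $W=\{0\}$ succeeds in all late rounds. It is then the only run being advanced, and the claim follows.

Let $m\ge1$, and let $j^*$ be the least element of $J$ with $j^*\ge m$. The list for $j^*$ contains a subspace $W$ whose run has $T(r)\le32j^*\log(1/r)$ for all small $r$. For $j^*=n$ this follows from Theorem 2.1. For $j^*<n$ it follows from Theorem 3.2, because the admissible subspaces of dimension $j^*$ form a nonempty open set.

If pointer $j^*$ advanced infinitely often, it would reach $W$ in an arbitrarily late round and never move again, which is a contradiction. Hence every late round ends successfully at some $j\le j^*$. We have

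$$\sum_{j\in J,\ j\le j^*}\max\{j,\tfrac12\}\le4m,$$

so a late round $\ell$ costs at most $128m2^\ell$ evaluations. The first $\ell$ rounds cost at most $256m2^\ell+O(1)$. Now choose $\ell$ with $\log(1/r)\le2^\ell<2\log(1/r)$.

The last assertion is Lemma 3.3(a). ∎

The next consequence assumes neither strong convexity nor any regularity of the nonsmooth term. The algorithm still sees only evaluations of the whole objective.

**Corollary 3.1** *Let $f_b(x):=f^0(x)+\psi(Ax)-b^Tx$, where $f^0$ is convex with a locally Lipschitz gradient, $\psi$ is any finite convex function, and $A$ is a matrix. For almost every $b$ such that $f_b$ has bounded level sets, (A) holds for $f_b$, and Algorithm 3.1 satisfies*

$$T(r)\le(512\operatorname{rank}A+o(1))\log(1/r).$$

**Proof:** The vectors $b$ in question form the interior of the domain of the maximal monotone map $M:=(\partial(f^0+\psi\circ A))^{-1}$. By Mignot's theorem [18], for almost every such $b$ the set $M(b)$ is a point $x^*$, and there is a linear map $D$ with

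$$\sup_{y\in M(b+v)}\|y-x^*-Dv\|=o(\|v\|).$$

This is (A) for $f_b$.

For a unit vector $v\in\ker A$, we have $f_b(x^*+\tau v)\le f_b(x^*)+C\tau^2$ for some $C>0$ and all small $\tau$. Taking $\tau=s/(2C)$ gives $\phi(sv)\ge s^2/(4C)$, so $v\notin\mathcal N$ by (3.1). Hence the range of $A^T$ is admissible, and Theorem 3.3 applies. ∎

Finally, the dependence on $m(f)$ cannot be improved, even under the strongest hypotheses on $f$ in [4].

**Theorem 3.4** *Let $1\le m\le n$, and consider any deterministic method that accesses the objective through evaluations. There is a strongly convex $f$ with $m(f)=m$ and with $G$ strongly differentiable at $x^*$, together with a valid choice of subgradients, such that the $k$th point $y^k$ evaluated by the method satisfies*

$$\|y^k-x^*\|\ge\tfrac{14}{15}\,16^{-k/m},\qquad f(y^k)-\bar f\ge\tfrac34\,64^{-k/m}\qquad\text{for all }k\ge1.$$

**Proof:** We take $f(w,u):=h(w)+\frac12\|u\|^2$ on $\Re^m\times\Re^{n-m}$. Put $\rho_j:=16^{-j}$ and $s_j:=4^{-j}$. For sign vectors $\sigma_j\in\{-1,1\}^m$, to be chosen below, define $c_0:=0$, $c_{j+1}:=c_j-\rho_j\sigma_j$, and

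$$Q(w):=\frac1{100m}\sum_{i=1}^m\big(|w_i|^{3/2}+w_i^2\big),$$

$$h_j(w):=s_j\big(\|w-c_{j+1}\|_\infty-\tfrac14\rho_j\big)+Q(w-c_j),\qquad h:=\sup_{j\ge0}h_j.$$

The function $h$ is finite and strongly convex. The points $c_j$ converge to some $w^*$, and

$$\|c_l-c_{j+1}\|_\infty\le\rho_j/15\qquad(l>j).$$

It follows that $h_j(w^*)\le s_j\rho_j(\frac1{15}-\frac14+0.03)<0$. On the other hand, $h(w)\ge\lim_jh_j(w)=Q(w-w^*)\ge0$. Hence $x^*=(w^*,0)$ and $\bar f=0$.

*Regularity.* Fix $\nu>0$. The function $Q$ is strongly convex with modulus $\nu$ on a small cube about $0$. So there is an index $j_0$ such that all $h_j$ with $j\ge j_0$ have this modulus on a common neighborhood of $w^*$. On a smaller neighborhood, the finitely many $h_j$ with $j<j_0$ are negative and do not affect $h$.

Thus $h$ has modulus $\nu$ near $w^*$, and its proximal map is Lipschitz near $w^*$ with constant $\mu/(\mu+\nu)$. As $\nu$ is arbitrary, $p$ is strongly differentiable at $x^*$, with derivative $\operatorname{diag}(0,\frac\mu{1+\mu}I)$. Lemma 3.1 gives $m(f)=m$.

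*Later pieces are hidden.* Suppose that $a:=\|w-c_{j+1}\|_\infty\ge\rho_j$, and let $l>j$. Both $w-c_j$ and $w-c_l$ have maximum norm at most $2a$. The mean value theorem gives

$$Q(w-c_l)-Q(w-c_j)\le\frac{16\rho_j}{15}\cdot\frac{\frac32\sqrt{2a}+4a}{100}\le0.07\,s_ja,$$

where we used $\rho_j\sqrt a\le s_ja$ and $\rho_j\le s_j$. Also $s_l\|w-c_{l+1}\|_\infty\le\frac4{15}s_ja$. Therefore

$$h_j(w)-h_l(w)\ge\big(\tfrac34-\tfrac4{15}-0.07\big)s_ja>0. \tag{3.7}$$

*Choice of signs.* The vector $\sigma_j$ is fixed during evaluations $jm+1,\ldots,(j+1)m$, one coordinate at a time. Given a query $(w,u)$, choose among the unfixed coordinates an index $i$ maximizing $|w_i-c_{j,i}|$. Let $\sigma_{j,i}$ be the sign of $w_i-c_{j,i}$, taken as $1$ at zero. Then

$$|w_i-c_{j+1,i}|=|w_i-c_{j,i}|+\rho_j\ge|w_{i'}-c_{j+1,i'}|$$

for every coordinate $i'$ that is still unfixed, whichever sign it later receives.

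Thus $\|w-c_{j+1}\|_\infty$ is at least $\rho_j$ and is attained at a fixed coordinate. The signs chosen so far therefore determine $h_j(w)$ and a subgradient of $h_j$ at $w$. By (3.7), $h(w)=\max_{l\le j}h_l(w)$. We answer the query using this value and a subgradient of an active piece. The answer is valid for the final function.

Finally, this query satisfies $\|w-w^*\|_\infty\ge\frac{14}{15}\rho_j$ and $h(w)\ge\frac34s_j\rho_j$. For the $k$th query $j<k/m$, which gives both bounds. ∎

## 4 Concluding remarks

For strongly convex functions whose Moreau-Yosida gradient is directionally differentiable at the minimizer, the worst-case asymptotic cost of deterministic minimization is of order $m$ evaluations per digit. General cutting-plane methods guarantee order $n$. Compared with [4], the conditions on the quasi-Newton matrices are absent, semismoothness is weakened to directional differentiability at one point, and the inner iterations are counted.

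There are three limitations. First, we give no bound on when the asymptotic rate sets in. Assumption (A) supplies no modulus, and the compactness argument of Lemma 3.4 may involve a number of secant pairs exponential in $n$. Second, only evaluations are counted; the algorithms keep all cuts and compute centroids exactly. Third, Theorem 3.4 is a worst-case statement about deterministic methods. Particular functions with $m(f)>0$, such as those with sharp minima and known optimal value [3], can be minimized faster.
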